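# When Model Minimization Finds Only Symmetry: A Rigidity Theorem for Noisy Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries of a Markov decision process (MDP) induce a homogeneous partition of its states. We prove a converse for MDPs over $N$ boolean fluents in which one action has a nonsingular transition matrix and is followed by independent noise on the fluents, at almost any pair of rates. The other actions are arbitrary. If the blocks of a homogeneous partition are sparse around even one state, then the whole partition consists of the orbits of a group of permutations of the fluents. For sufficiently large instances of two kinds, we derive this condition from a test on states with at most two true fluents. In the first, the partition respects a graph joining fluents of different sorts, in which fluents of the same sort have substantially different neighborhoods. In the second, the fluents are the atoms of a relational vocabulary with a binary predicate. In both cases, a minimal model that passes the test is an orbit space with $2^{(1-o(1))N}$ states.

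## Introduction

A planning problem described by state variables has exponentially many states, and one way to cope is to merge states that behave alike. Dean and Givan (1997) showed that every MDP has a unique coarsest partition that preserves rewards and dynamics. They used the resulting *minimal model* to explain several algorithms for factored MDPs.

That theory does not say what the minimal model looks like. Two sources of aggregation are familiar: a fluent may be irrelevant, or the problem may be symmetric. The definition allows far more, since a block may be any set of states. The case for general minimization rests on there being something more to find.

In this paper, we give conditions under which there is nothing more. We assume that one action is subject to noise, which can be arbitrarily weak. The noise treats all fluents alike, so it destroys no permutation symmetry. Our general result, Theorem 2, says that a homogeneous partition whose blocks are sparse around one state is an orbit partition. No group is assumed; the proof constructs it.

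We then reduce the hypothesis to a test on states with at most two true fluents, which can often be passed by the reward function alone. Theorem 3 does this for large interaction graphs whose edges join fluents of different sorts and whose neighborhoods are far apart. Theorem 4 does it for relational domains with a binary predicate and many objects. There the test holds exactly when the partition is the orbit partition of a group of object permutations.

Some hypothesis beyond noise is necessary, as we show by example. Theorem 3 does not cover graphs of bounded degree or interactions confined to a single sort.

## Model Minimization Under Noise

Let $\Omega$ be a set of $N$ fluents. A state is the set $x\subseteq\Omega$ of its true fluents. We write $x_e\in\{0,1\}$ for the value of $e$, $x\oplus S$ for the result of flipping the fluents in $S$, and $d$ for Hamming distance. States at distance one are *neighbors*.

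For a partition $P$ of the states, $x\approx x'$ means that $x$ and $x'$ share a block, and we then call them *equivalent*. The partition is *stable* under an action if equivalent states enter each block with equal probability. It is *homogeneous* if it is stable under every action. The minimal model is the quotient by the coarsest homogeneous partition on whose blocks the rewards are constant.

A *block function* is a real function that is constant on blocks. The block functions form an algebra $W$, and $P$ is stable under a transition matrix $K$ exactly when $KW\subseteq W$. A group of permutations of $\Omega$ acts on states, and its orbits form an *orbit partition*.

Let $T_{\alpha,\beta}$ be the transition matrix under which, independently, each false fluent becomes true with probability $\alpha$ and each true fluent becomes false with probability $\beta$. Its partial derivatives at $(0,0)$ are

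$$L^+f(x)=\sum_{e\notin x}\bigl(f(x\oplus e)-f(x)\bigr),\qquad L^-f(x)=\sum_{e\in x}\bigl(f(x\oplus e)-f(x)\bigr).$$

**Definition 1** *A partition is* flip-stable *if $L^+W\subseteq W$ and $L^-W\subseteq W$.*

**Theorem 1** *A partition is flip-stable in each of the following cases.*

*(a) It is stable under $KT_{\alpha,\beta}$, where $K$ is a nonsingular transition matrix and $(\alpha,\beta)$ avoids a finite union of algebraic curves determined by $K$.*

*(b) It is stable under $T_{\alpha,\beta}$, where $\alpha,\beta>0$, $\alpha+\beta<1$, and $\alpha/\beta$ is not a ratio of two integers in $\{1,\dots,N\}$.*

*(c) Under $T_{\alpha,\beta}$ with $\beta=1/(25N^4)$ and $\alpha=2N\beta$, equivalent states enter each block with probabilities that differ by at most $\beta/2$.*

*Proof.* (a) For each of the finitely many partitions, stability is a system of polynomial equations in $\alpha,\beta$. Exclude the solutions of every system that does not hold identically. A partition that is stable at a remaining point is stable at all points. The point $(0,0)$ gives $KW\subseteq W$, hence $K^{-1}W=W$. So $W$ is invariant under all the noise matrices, and therefore under their derivatives.

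For the other cases, fix $x\approx x'$ and a block $B$. Put $i=L^+1_B(x)-L^+1_B(x')$, and define $j$ in the same way from $L^-$. These are integers of absolute value at most $N$, and we must show that both vanish.

(b) A calculation on one fluent gives $T_{\alpha,\beta}=\exp(\tau L)$, where $L=\alpha L^++\beta L^-$ and $\tau=-\ln(1-\alpha-\beta)/(\alpha+\beta)$. The generator $L$ is reversible, hence diagonalizable with real eigenvalues, and so it is a polynomial in $T_{\alpha,\beta}$. Thus $\alpha i+\beta j=0$, which forces $i=j=0$.

(c) The probability that $e$ alone flips is within $N\alpha^2$ of the probability that $e$ flips. Two or more fluents flip with probability at most $N^2\alpha^2/2$. So $T_{\alpha,\beta}1_B$ is within $\frac32N^2\alpha^2$ of $1_B+\alpha L^+1_B+\beta L^-1_B$, and

$$\beta\,|2Ni+j|\le \beta/2+3N^2\alpha^2<\beta .$$

Hence $2Ni+j=0$, and $i=j=0$. ∎

We call an action *noisy* if its transition matrix is as in (a) or (b). In (a), $K$ can be any effect that leaves every state unchanged with probability above $1/2$. If an MDP has one noisy action, then all its homogeneous partitions are flip-stable. This is the only property of the dynamics that we use.

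Call a fluent *relevant* if flipping it changes the block of some state.

**Lemma 1** *In a flip-stable partition, the number of true relevant fluents is a block function.*

*Proof.* Write functions as multilinear polynomials. The operator $L^-$ multiplies a monomial of degree $k$ by $-k$, so $W$ is closed under taking the part of degree $k$. It is also closed under $\partial=L^+-L^-=\sum_e\partial/\partial x_e$.

If $e$ is relevant, then $e$ occurs in some $f\in W$ whose monomials all have the same degree $k\geq 1$. The degree-$k$ part of $f^2$ has the same monomials with squared coefficients. Applying $\partial^{k-1}$ gives a linear form in $W$ whose coefficients are nonnegative, and positive at $e$. Add these forms over all relevant $e$. The indicator of the zero set of the sum is $\prod_{e\text{ relevant}}(1-x_e)$. It lies in $W$, and its linear part is minus the required count. ∎

Irrelevant fluents can be discarded without affecting flip-stability. For the rest of this section, $P$ is flip-stable and all fluents are relevant.

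By Lemma 1, $|x|$ is a block function. So $W$ is closed under the operators $A^+f(x)=\sum_{e\notin x}f(x\oplus e)$ and $A^-f(x)=\sum_{e\in x}f(x\oplus e)$. We use three consequences repeatedly.

- The neighbors of equivalent states can be matched block for block.
- $W$ is closed under summing over all supersets, or all subsets, of a state. These operators are $\sum_j(A^\pm)^j/j!$.
- $W$ is closed under $A_jf(x)=\sum_{d(x,u)=j}f(u)$. Indeed, $A_1=A^++A^-$ and $A_1A_j=(j+1)A_{j+1}+(N-j+1)A_{j-1}$.

The next lemma says that a discrepancy which first appears far from a state must appear in many places.[1]

**Lemma 2** *Let $y$ be a state and $D\ge1$. Suppose that $A_jf$ vanishes at all states at distance less than $D$ from $y$, for every $j\ge0$, and that $f$ is nonzero at some state at distance $D$. Then $f$ is positive at $2^{D-1}$ or more states at distance $D$.*

*Proof.* For $|Z|=D$, put $g(Z)=f(y\oplus Z)$. Since $f=A_0f$ vanishes nearer to $y$, every $U$ with $|U|<D$ satisfies

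$$\sum_{Z\supseteq U}g(Z)=A_{D-|U|}f(y\oplus U)=0.$$

Choose $Z_0$ with $g(Z_0)\ne0$. For each $S\subseteq Z_0$, inclusion–exclusion gives

$$\sum_{Z:\,Z\cap Z_0=S}g(Z)=(-1)^{D-|S|}g(Z_0).$$

These $2^D$ sums have disjoint ranges, and half of them are positive. ∎

**Definition 2** *A state $y$ is* isolated *in a partition if, for every $D\ge1$, each block contains fewer than $\max(2,2^{D-1})$ states at distance $D$ from $y$.*

Given a group $\mathcal G$ of permutations of $\Omega$, call a state *settled* if its $\mathcal G$-orbit is a union of blocks of $P$.

**Lemma 3** *Suppose that $y$ is isolated in the orbit partition of $\mathcal G$, and that $y$ and its neighbors are settled. Then every state is settled.*

*Proof.* Otherwise take an unsettled state nearest to $y$, at distance $D\ge2$. Its orbit contains a state $x$ equivalent to some $x'$ in another orbit. Both orbits consist of unsettled states. Put

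$$f=\sum_{\sigma\in\mathcal G}\bigl(1_{\{\sigma x\}}-1_{\{\sigma x'\}}\bigr).$$

If $u$ is settled, with orbit $O$ and stabilizer of order $s$, then

$$A_jf(u)=s\,\bigl(A_j1_O(x)-A_j1_O(x')\bigr)=0.$$

By Lemma 2, the orbit of $x$ has at least $2^{D-1}$ states at distance $D$ from $y$. This contradicts isolation. ∎

**Theorem 2** *Let $P$ be a flip-stable partition in which all fluents are relevant. If some state is isolated in $P$, then $P$ is an orbit partition.*

*Proof.* Let $y$ be isolated, and let $\Gamma$ be the group of permutations $\sigma$ such that $\sigma x\approx x$ for all $x$.

Take any $y'\approx y$. The neighbors of $y$ lie in distinct blocks, so there is a unique permutation $\sigma$ with $y\oplus e\approx y'\oplus\sigma e$ for all $e$. Equivalent states have equal size, so $e\in y$ exactly when $\sigma e\in y'$. Thus $\sigma y=y'$, and $\sigma x\approx x$ whenever $d(x,y)\le1$.

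We claim that $\sigma\in\Gamma$. Otherwise take $x$ nearest to $y$ with $\sigma x\not\approx x$, at distance $D\ge2$. Let $B$ be its block, and put $f=1_B-1_B\circ\sigma$. Then $f(x)=1$. Also $A_jf=g-g\circ\sigma$ for the block function $g=A_j1_B$, so $A_jf$ vanishes at distance less than $D$. By Lemma 2, $B$ has at least $2^{D-1}$ states at distance $D$, a contradiction.

So the block of $y$ is a $\Gamma$-orbit. Next suppose that $u\approx y\oplus e$. Then $u$ has a neighbor equivalent to $y$, so $u=\sigma(y\oplus e')$ for some $\sigma\in\Gamma$ and some $e'$. Since $y\oplus e'\approx y\oplus e$, we have $e'=e$.

Thus $y$ and its neighbors are settled for $\Gamma$. Every $\Gamma$-orbit lies within a block, so $y$ is isolated in the orbit partition. By Lemma 3, every orbit is a whole block. ∎

Isolation cannot simply be dropped. Kreher and Radziszowski (1986) constructed a family of 7-subsets of a 14-set that contains exactly four of the eight extensions of every 6-subset. Partition the states by size, and split those of size 7 into this family and the rest. Let $h$ be $1$ and $-1$ on these two blocks and $0$ elsewhere. Then $A^+h=0$. The operators $A^\pm$ are transposes and commute on the middle level, so $A^-h=0$ too. Hence the partition is flip-stable.

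A group with these orbits would be transitive on pairs, hence primitive. Its order would be divisible by $\binom{14}{6}=3003$, so it would contain an 11-cycle. By Jordan's theorem, a primitive group containing a cycle of prime length that fixes at least three points contains the alternating group. That group is transitive on 7-subsets, a contradiction.

We apply Theorem 2 in the following form.

**Corollary 1** *Let $P$ be flip-stable with all fluents relevant. Suppose that a group $\mathcal G$ and a state $y$ satisfy*

$$\bigl|\{\sigma\in\mathcal G: d(\sigma y,y)\le2D\}\bigr|\le2^{D/3}\quad\text{for all }D\ge1,\tag{1}$$

*and that $y$ and its neighbors are settled. Then $P$ is the orbit partition of a subgroup of $\mathcal G$.*

*Proof.* If $u$ and $\sigma u$ are both at distance $D$ from $y$, then $d(\sigma y,y)\le2D$. So (1) makes $y$ isolated in the orbit partition of $\mathcal G$. By Lemma 3, $P$ refines that partition, and $y$ is isolated in $P$. By Theorem 2, $P$ is the orbit partition of some group $\Gamma$.

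For $\gamma\in\Gamma$, choose $\sigma\in\mathcal G$ with $\gamma y=\sigma y$. Then $\sigma^{-1}\gamma$ fixes $y$ and maps every $\mathcal G$-orbit to itself. The neighbors of $y$ lie in distinct orbits, so $\sigma^{-1}\gamma$ is the identity. ∎

The $\mathcal G$-invariant members of $W$ form an algebra that contains $|x|$ and is closed under $L^\pm$. They are therefore the block functions of a flip-stable partition $P^{\mathcal G}$ in which all fluents are relevant. A state is settled exactly when its block in $P^{\mathcal G}$ is its orbit.

[1] This is the counting argument of Lovász (1972) and Müller (1977) for edge reconstruction, and of Frankl and Pach (1983) for null designs.

## Factored Representations

We now derive the hypotheses of Corollary 1 from conditions on states with at most two true fluents. These conditions are inherited by refinements, so it is enough that the partition by rewards satisfies them.

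### Interaction Graphs

**Definition 3** *An* interaction graph *is a graph $G$ on $\Omega$, together with a division of $\Omega$ into* sorts *such that no edge lies within a sort. It is $m$-*separated *if, for any two fluents of the same sort, some sort contains at least $m$ fluents adjacent to exactly one of the two. A partition* respects *$G$ if any two equivalent states, each with at most two true fluents, agree in the number of true fluents of each sort and in the number of edges between true fluents.*

Write $\mathrm{Aut}(G)$ for the group of automorphisms of $G$ that preserve each sort.

**Theorem 3** *Fix $\delta>0$ and let $N$ be sufficiently large. A flip-stable partition that respects an $N^\delta$-separated interaction graph $G$ is the orbit partition of a subgroup of $\mathrm{Aut}(G)$. It has at least $2^{N-O(N^{1-\delta}\log^2N)}$ blocks.*

For example, take any network in which every two neighborhoods differ in at least $N^\delta$ nodes. Give each node $v$ two fluents $p_v,q_v$, and let the reward be

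$$\sum_vp_v+3\sum_vq_v+\sum_{(u,v):\,u\sim v}p_uq_v .$$

The partition by rewards respects the graph that joins $p_u$ to $q_v$ when $u\sim v$. So if the network is large and one action is noisy, the minimal model is an orbit space, whatever the other actions do.

For the proof, put $\mathcal G=\mathrm{Aut}(G)$, $m=N^\delta$ and $\ell=\lceil\ln N\rceil$. Let $\deg_x(g)$ be the number of true neighbors of the fluent $g$ in $G$. Polynomials in $z$ may have negative exponents. We first show that a random state has a highly irregular pattern of degrees.

**Lemma 4** *Let $x$ be uniformly random subject to fixed values on a set $S$ of at most six fluents. Let $j\in\{2,4\}$, and let $\Delta$ be a set of at least $\ell^{j+1}$ fluents of one sort, disjoint from $S$. Let $p_g(z)$, for $g\in\Delta$, be fixed nonzero polynomials, and let the polynomial $q(z)$ depend only on the values of $x$ outside $\Delta$. For large $N$, with probability at least $1-N^{-9}$,*

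$$q(z)+\sum_{g\in\Delta}x_g\,p_g(z)\,z^{\deg_x(g)}$$

*has at least $\ell^j/4$ nonzero coefficients.*

*Proof.* Let $h_g$ be the top exponent of $p_g(z)z^{\deg_x(g)}$. No edge lies within a sort, so the $h_g$ depend only on $x$ outside $\Delta$.

Put $\rho=\lceil20/\delta\rceil$ and $R=2^\rho$, and fix $R$ members of $\Delta$. Classify the fluents outside $S$ by their adjacency to these members. Call a class *heavy* if it has at least $m/2^{R+1}$ fluents. By separation, any two of the members differ on some heavy class. Their adjacencies to the heavy classes thus form $2^\rho$ distinct zero-one vectors. These have affine dimension at least $\rho$, since an affine space of dimension $k$ contains at most $2^k$ zero-one vectors.

Consequently there are $\rho$ heavy classes with the following property: given $x$ outside them, equality of the $R$ values $h_g$ determines the number of true fluents in each. These numbers are independent binomials, each taking any given value with probability $O(m^{-1/2})$. So the $R$ values coincide with probability $O(N^{-10})$.

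Now fix $\ell^{j+1}$ members of $\Delta$. If their $h_g$ take fewer than $\ell^j$ values, then some $R\le\ell$ of them coincide. This has probability $O(\ell^{5R}N^{-10})$.

Otherwise condition on $x$ outside $\Delta$, and reveal the $x_g$ in decreasing order of $h_g$. For each value $h$ that occurs, the coefficient of $z^h$ is determined once all $g$ with $h_g\ge h$ are revealed. It depends on the last such bit, so it is nonzero with conditional probability at least $1/2$. By Hoeffding's inequality, fewer than $\ell^j/4$ of these coefficients are nonzero with probability at most $e^{-\ell^2/8}$. ∎

No state with one true fluent is equivalent to the empty state, so all fluents are relevant. Summing over subsets shows that the number of true fluents of each sort, and the number of edges between true fluents, are block functions. They are $\mathcal G$-invariant, so they are also block functions of $P^{\mathcal G}$. In the rest of this subsection, $\approx$ refers to $P^{\mathcal G}$.

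**Lemma 5** *For large $N$, if $1\le|S|\le6$ and $x$ is uniformly random, then $x\approx x\oplus S$ with probability at most $N^{-8}$.*

*Proof.* For $g\in x$, the blocks of $x$ and $x\oplus g$ determine the sort of $g$ and $\deg_x(g)$. Hence, for each sort $Y$,

$$H_Y(x)=\sum_{g\in Y\cap x}z^{\deg_x(g)}$$

is constant on blocks. Condition on $x\cap S$ and put $x'=x\oplus S$. The differences $s_g=\deg_{x'}(g)-\deg_x(g)$ are now fixed. We may assume that $|x'|=|x|$, and we fix some $e\in x\setminus x'$.

Suppose first that some sort $Y$ has at least $\ell^3$ fluents $g\notin S$ with $s_g\ne0$. Apply Lemma 4 to $H_Y(x')-H_Y(x)$, with these fluents as $\Delta$, $p_g=z^{s_g}-1$ and $j=2$. The difference vanishes with probability at most $N^{-9}$.

Suppose now that no sort does. For a fluent $a\notin Y$, put

$$\lambda_{a,Y}(x)=\sum_{g\in Y\cap x,\ g\sim a}z^{\deg_x(g)} .$$

If $a\in x$, then $H_Y(x)-H_Y(x\oplus a)=(1-1/z)\lambda_{a,Y}(x)$.

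If $x\approx x'$, then $x\oplus e\approx x'\oplus e'$ for some $e'\in x'$. This $e'$ differs from $e$ and has the same sort. Let $Y$ be a sort that separates them as in Definition 3. Then $\lambda_{e,Y}(x)=\lambda_{e',Y}(x')$. The latter differs from $\lambda_{e',Y}(x)$ in at most $2(\ell^3+6)<\ell^4/4$ coefficients.

So $\lambda_{e,Y}(x)-\lambda_{e',Y}(x)$ has fewer than $\ell^4/4$ nonzero coefficients. Apply Lemma 4 with $j=4$ and $p_g=\pm1$, taking for $\Delta$ the fluents of $Y\setminus S$ adjacent to exactly one of $e,e'$. For each $e'$ the event has probability at most $N^{-9}$, and there are at most $N$ choices of $e'$. ∎

*Proof of Theorem 3.* Let $y$ be uniformly random. We show that it satisfies the hypotheses of Corollary 1 with probability tending to one.

By Lemma 5 and a union bound over at most $N^6$ pairs, we may assume that the states within distance 3 of $y$ are pairwise inequivalent. Let $u$ be $y$ or one of its neighbors, and let $u'\approx u$. Define a permutation $\sigma$ by $u\oplus e\approx u'\oplus\sigma e$. The counts by sort show that $\sigma$ preserves sorts and that $\sigma u=u'$.

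Fix $e\ne g$. By closure under $A_2$, exactly one state at distance 2 from $u'$ is equivalent to $u\oplus\{e,g\}$. Both $u'\oplus\sigma e$ and $u'\oplus\sigma g$ have a neighbor in that block, and that neighbor is not $u'$. So the state is $u'\oplus\{\sigma e,\sigma g\}$. The second difference of the edge count in the directions $e,g$ is nonzero exactly when $e\sim g$. Comparing second differences at $u$ and $u'$ gives $\sigma\in\mathcal G$. Thus $u$ is settled.

It remains to prove (1). If $\sigma\in\mathcal G$ moves $e$, then it moves every fluent adjacent to exactly one of $e$ and $\sigma e$. So a nonidentity automorphism moves at least $m$ fluents.

We bound the number of automorphisms that move at most $s\ge m$ fluents.[2] Put each fluent in a set $Z$ independently with probability $p=3\ln N/m$. With probability at least $3/4$, any two fluents of the same sort have different neighborhoods in $Z$. In that case an automorphism is determined by its restriction to $Z$. By Markov's inequality, each automorphism being counted moves at most $4ps$ members of $Z$ with probability at least $3/4$. Some $Z$ therefore has both properties for at least half of them, and their number is at most

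$$2(N^2+1)^{4ps}\le2^{\eta s},\qquad \eta=O(\log^2N/m).$$

If $\sigma$ moves exactly $s$ fluents, there are at least $s/3$ disjoint pairs $\{e,\sigma e\}$. By Hoeffding's inequality, $d(\sigma y,y)<s/12$ with probability at most $e^{-s/24}$. Since $\sum_{s\ge m}2^{\eta s}e^{-s/24}\to0$, we may assume that this happens for no $\sigma$. The left side of (1) is then at most $2^{24\eta D}\le2^{D/3}$.

Corollary 1 now gives the orbit partition. Taking $s=N$ gives $|\mathcal G|\le2^{\eta N}$, and hence the bound on the number of blocks. ∎

[2] The use of a random distinguishing set is due to Babai (1981).

### Relational Fluents

Fix a *vocabulary*: a finite list of predicates with arities between 1 and $r$, including a binary predicate $E$. The fluents are the atoms $Q(a_1,\dots,a_s)$ whose arguments are distinct members of a set of $n$ objects. Atoms with repeated arguments can be treated as further predicates of lower arity. Let $\mathcal G$ be the group of all permutations of the objects. States in the same orbit are *isomorphic*.

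**Theorem 4** *Fix a vocabulary and let $n$ be sufficiently large. A flip-stable partition is the orbit partition of a group of object permutations if and only if it merges no two nonisomorphic states that have at most two true fluents each. Distinct groups give distinct partitions.*

The MDP is not assumed to be symmetric. Its rewards and actions may refer to named objects or to a fixed map.

The condition is clearly necessary, so assume that it holds. Then all fluents are relevant, and all states with at most two true fluents are settled. In the rest of this subsection, $\approx$ refers to $P^{\mathcal G}$. If $u$ is settled, then the number of copies of $u$ contained in a state is a block function, and so is the number of copies containing it.

**Lemma 6** *If $k\ge r$ and $n\ge k+2k^2(k+1)$, then every state that mentions at most $k$ objects is settled.*

*Proof.* Let $x$ mention only the objects $1,\dots,k$, which we call *hubs*. Give hub $i$ a set of $4ki$ private further objects, its *leaves*. Let $u_0$ consist of the atoms $E(i,b)$ with $b$ a leaf of $i$. We first show that $u=u_0\cup t$ is settled for every $t\subseteq x$.

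Write $\mathrm{out}$ and $\mathrm{in}$ for degrees with respect to $E$. In $u$, only hubs have positive out-degree, and the out-degree of a hub differs from that of every other object by more than $3k$.

Let $u'\approx u$. There is a bijection $e\mapsto e'$ from $u$ to $u'$ with $u\oplus e\approx u'\oplus e'$. Subtracting counts of copies shows that $e$ and $e'$ have the same predicate and belong to equally many two-atom subsets of each isomorphism type. For $e=E(a,b)$, three of these counts are:

- pairs with a common tail: $\mathrm{out}(a)-1$;
- pairs with a common head: $\mathrm{in}(b)-1$;
- directed paths on three objects: $\mathrm{in}(a)+\mathrm{out}(b)$, less 2 if $E(b,a)$ is true.

The first count shows that $u$ and $u'$ have the same multiset of out-degrees. Rename the objects of $u'$ so that each has the same out-degree as in $u$. All in-degrees in both states are at most $k$, so the third count is within $k$ of $\mathrm{out}(b)$. It follows that $e'=E(a,b')$, where $b'=b$ if $b$ is a hub, and $b'$ is a non-hub of in-degree one if $b$ is a leaf.

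For $e=Q(a_1,\dots,a_s)$ with $Q\ne E$, count the pairs $\{e,E(a_i,b)\}$ in which $b$ is not an argument of $e$. This count is within $k$ of $\mathrm{out}(a_i)$, so it identifies $a_i$. Hence $e'=e$. Thus $u'$ consists of $t$ and the same numbers of private leaves, and it is isomorphic to $u$.

For settled $u$, the quantity $c(w,u)=|\{\sigma:\sigma w\subseteq u\}|$ is a block function of $w$. If $|w|=|x|$, inclusion–exclusion gives

$$\sum_{t\subseteq x}(-1)^{|x\setminus t|}\,c(w,u_0\cup t)=|\{\sigma:\sigma w=x\}|.$$

The left side is a block function, and it is positive at $w=x$. So every $w\approx x$ is isomorphic to $x$. ∎

*Proof of Theorem 4.* Let $y$ contain each $E$-atom independently with probability $1/2$, and no other atom.[3] Fix a set $C$ of $\lceil100\ln n\rceil+1$ objects. Consider the following sets $S$: the set $C$, the sets $C\cup\{v\}$, and the set of all objects.

Let $\phi$ be an injection from $S$ into the objects that moves $s\ge1$ of them. It moves at least $s(|S|-1)$ of the $E$-atoms over $S$. At least a third as many of the pairs $\{e,\phi e\}$ can be chosen disjoint. By Hoeffding's inequality, $y$ takes different values on the two members of at least

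$$s(|S|-1)/12\tag{2}$$

of these disjoint pairs, except with probability $e^{-s(|S|-1)/24}\le n^{-4s}$. There are at most $n+2$ sets $S$, and at most $n^{2s}$ such injections for each. So we can fix a state $y$ for which (2) always holds.

Taking $S$ to be all objects, a permutation with $d(\sigma y,y)\le2D$ moves at most $24D/(n-1)$ objects. There are at most $n^{24D/(n-1)}\le2^{D/3}$ such permutations, which proves (1).

Let $u$ be $y$ or one of its neighbors. An *embedding* of a set $S$ into a state $w$ is an injection $\phi$ such that $u_e=w_{\phi e}$ for all atoms $e$ over $S$. For $|S|\le|C|+r$, the number of embeddings is a block function of $w$, by Lemma 6 and inclusion–exclusion over the atoms required to be false. By (2), the identity is the only embedding of $C$, or of $C\cup\{v\}$, into $u$ itself.

Let $u'\approx u$. Each of these sets has a unique embedding into $u'$. The embeddings agree on $C$, so together they define a map $\phi$ on all objects. If $\phi v=\phi v'$ for distinct $v,v'\notin C$, then fixing $C$ and sending $v$ to $v'$ would be a second embedding into $u$. So $\phi$ is a permutation.

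Any set consisting of $C$ and at most $r$ further objects has an embedding into $u'$, and by uniqueness this embedding agrees with $\phi$. Hence $u'=\phi u$, and $u$ is settled. Corollary 1 gives the orbit partition. Finally, (1) shows that $y$ has trivial stabilizer, so the block of $y$ determines the group. ∎

[3] The robust asymmetry of random graphs goes back to Erdős and Rényi (1963). Recovering a random graph from a small subgraph that occurs only once follows Müller (1976).

## Existing Methods on Factored Representations

### Symmetry Reduction

It is well known that symmetry yields exact aggregation. This has been shown for MDPs (Ravindran & Barto 2001), for epidemics on networks (Simon, Taylor, & Kiss 2011), and for relational planning (Drexler *et al.* 2024). Theorems 2–4 give the converse under their hypotheses. The group they produce preserves rewards and the probabilities of entering blocks, though it need not preserve the probabilities of entering individual states. Since the proofs use only one action, they also apply to reductions that rename actions, provided that the noisy action is always matched with itself.

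Suppose that Theorem 3 or 4 applies to the minimal model, and that the MDP is invariant under the corresponding group $\mathcal G$. Then the blocks are exactly the $\mathcal G$-orbits. Deciding whether two states are equivalent reduces to graph isomorphism, which is solvable in quasipolynomial time (Babai 2016). For general factored MDPs, minimization is NP-hard (Dean & Givan 1997), and even testing homogeneity is hard for a counting class (Goldsmith & Sloan 2000).

### Adequate and Approximate Splitting

Dean and Givan describe state-space abstraction and structured policy iteration through *adequate* splitting operations, which may split more than is necessary. Minimizing an MDP with such an operation returns a homogeneous refinement of its minimal partition. In the settings of Theorems 3 and 4, every such refinement is again an orbit partition. Optimal splitting then saves at most a factor of $2^{o(N)}$ over making no reduction at all. In the relational case the factor is at most $n!$.

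Theorem 1(c) shows that these conclusions need not rest on exact equalities. At the noise rates given there, they hold for approximately homogeneous partitions (Dean, Givan, & Leach 1997) with an inverse-polynomial tolerance.

### Other Rigidity Results

Fatmi *et al.* (2026) characterize the equivalences in an explicit Markov chain that survive every perturbation of its nonzero transition probabilities. We perturb only two parameters, which all the fluents share.

The closest published analogue of Theorem 2 that we know is continuous. Mendes and Radeschi (2020) show that a maximal Laplacian algebra of real polynomials, with full transcendence degree, is the invariant ring of a finite group. Here $L^\pm$ play the part of the Laplacian, and isolation replaces the condition on transcendence degree.

## Conclusion

With one noisy action, a sparsity condition around a single state forces a homogeneous partition to consist of the orbits of a group. For large separated interaction graphs and large relational domains, this follows from a test on states with at most two true fluents. In these settings, exact minimization is symmetry reduction, and it saves only a subexponential factor.

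The size thresholds in our proofs are large, and we have not optimized them. Theorem 3 uses the absence of edges within a sort to make the values of fluents independent of their degrees. We have not proved it without that assumption, or for graphs of bounded degree. Our results also do not limit aggregation with a constant error tolerance.
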